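# Beyond the Cube Root: Normal Inference for Almost Every Optimal Linear Treatment Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear treatment regimes are popular because their coefficients can be read and tested. The usual estimator of these coefficients maximizes the augmented inverse probability weighting (AIPW) estimator of the value function. It converges at the cube-root rate to a non-normal limit. Smoothing gives the rate $n^{-s/(2s+1)}$ when $s$ derivatives are available. This rate does not depend on the number of covariates, and minimax bounds suggest that it cannot be improved.

We show that those bounds are driven by a negligible set of distributions. Take any distribution with $l\ge2$ continuous covariates and $s>1/2$ Sobolev derivatives, and add a linear function to its treatment effect. For almost every such function, either the best linear regime treats everyone alike, or a smoothed AIPW estimator of its coefficients is asymptotically normal at the rate $n^{-1/2+1/(4s+2l)}$, with valid Wald intervals. Each additional covariate is thus worth half a derivative. With one derivative and nine covariates, $n^{-1/3}$ becomes $n^{-5/11}$. We prove that no estimator does better. We also find the sharp trade-off between the rate and the dimension of the exceptional set, and show that average coverage is correct uniformly over Sobolev balls.

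## 1 Introduction

A treatment regime assigns a treatment to each patient on the basis of observed covariates. Its value is the mean outcome that would result if the whole population followed it. Regimes can be estimated by modeling the outcome (Murphy, 2003; Qian and Murphy, 2011) or by maximizing an estimate of the value over a restricted class (Zhang et al., 2012; Kitagawa and Tetenov, 2018; Athey and Wager, 2021). The second approach targets the best regime in the class even when the unrestricted optimum is complicated. For the linear class, the coefficients of that regime show which covariates should guide treatment. It is therefore important to know how precisely they can be learned.

Cheng and Yang (2024) studied the maximizer of the AIPW value estimator when the covariate density and the outcome regressions have one continuous derivative. Building on Kim and Pollard (1990), they obtained a cube-root rate and a non-normal limit. The ordinary bootstrap is inconsistent for such limits (Abrevaya and Huang, 2005), so they used the reshaped bootstrap of Cattaneo et al. (2020); see also Cattaneo et al. (2025). Their application had nine covariates and 9697 patients. Even so, at most one covariate was significant at each value of the bootstrap tuning parameter.

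Faster rates have so far required stronger assumptions. One approach replaces the criterion by a surrogate. This can give root-$n$ normality, but needs conditions under which the surrogate identifies the same coefficients (Liu et al., 2026). Another smooths the indicator in the criterion, as proposed by Horowitz (1992) and adapted to treatment regimes by Wu and Wang (2021). With $s$ derivatives, smoothing gives the rate $n^{-s/(2s+1)}$. This rate is minimax in the binary response model (Horowitz, 1993) and for integrals over a hypersurface (Chen and Gao, 2025). At $s=1$ it is the cube root again.

The least favorable distributions in these bounds have all their roughness lined up with the decision boundary. A function of several variables can be rough in this way along very few hyperplanes. Along the others its oscillations cancel. The optimal hyperplane, however, is selected by the distribution itself, and it could be drawn to the exceptions. We prove that for $s>1/2$ it is not.

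Our contributions are the following.

- We show that, for almost every linear part of the treatment effect, a nontrivial optimal linear regime is unique and well separated. The smoothing bias there is as small as if there were $s+(l-1)/2$ derivatives.
- We obtain doubly robust normal inference at the rate $n^{-1/2+1/(4s+2l)}$. This beats the cube root for all $l\ge2$ and $s>1/2$, and approaches the parametric rate as $l$ increases.
- We show that the rate $n^{-1/2+1/(4s+2k)}$ holds outside a set of codimension at least $l-k$. For each $k=2,\dots,l$, we prove that this is optimal among all estimators.

The gain of $(l-1)/2$ derivatives in mean square is a classical property of the Radon transform (Natterer, 1986). Dimension bounds for exceptional projections go back to work such as Falconer (1982) and Peres and Schlag (2000). Our notion of "almost every" is a concrete case of prevalence (Hunt et al., 1992). To our knowledge, the transfer of these facts to the optimal hyperplane, the resulting inference, and the matching lower bound are new.

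Section 2 gives the setup. Section 3 states the theorems and the algorithm. Section 4 gives two examples, and Section 5 is a discussion. The proofs are in the supplementary material.

## 2 Background

We observe $n$ independent copies of $(X,A,Y)$, with covariates $X\in\mathbb R^l$, $l\ge2$, treatment $A\in\{0,1\}$ and outcome $Y$. The potential outcomes are $Y(0)$ and $Y(1)$. Write $Z=(1,X^\top)^\top$ and $z=(1,x^\top)^\top$. The linear regimes are
$$d(X;\beta)=I(Z^\top\beta>0),\qquad \beta=(u,\omega)\in B=\mathbb R\times\{\omega\in\mathbb R^l:\|\omega\|=1\}.$$
Results for the normalization $\|\beta\|=1$ follow by the delta method. The hyperplane of $\beta$ is $\{x:z^\top\beta=0\}$.

Let $e(x)=\Pr(A=1\mid X=x)$, $\mu_a(x)=\mathbb E(Y\mid X=x,A=a)$ and $\tau=\mu_1-\mu_0$. Throughout, $c$ and $C$ are positive constants that may change from line to line.

**Assumption 1.** $\{Y(0),Y(1)\}$ is independent of $A$ given $X$, $Y=Y(A)$, and $c\le e(X)\le1-c$.

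**Assumption 2.** $Y$ is bounded and $\operatorname{var}(Y\mid X,A)\ge c$. The covariates have a bounded density $f$. It vanishes outside a bounded connected open set $\mathcal X$ and is bounded away from zero on compact subsets of $\mathcal X$.

Given such a law $P$ and $\theta\in\mathbb R^{l+1}$, let $P_\theta$ be the law of
$$(X,\ A,\ Y+AZ^\top\theta).$$
Its treatment effect is $\tau_\theta(x)=\tau(x)+z^\top\theta$, and its value function is
$$V_\theta(\beta)=\mathbb E\,Y(0)+\mathbb E\{\tau_\theta(X)d(X;\beta)\}.$$
The families $\{P_\theta\}$ partition the model. Within a family, only the linear part of the treatment effect varies. Our results hold for **every** family and almost every member. The data come from $P_\theta$, and the analyst knows neither $P$ nor $\theta$.

Call $\theta$ *trivial* if treating everyone or treating no one maximizes $V_\theta$. Call $\theta$ *regular* if there are $c_\theta>0$ and $\beta_\theta\in B$, whose hyperplane meets $\mathcal X$, such that
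$$V_\theta(\beta_\theta)-V_\theta(\beta)\ge c_\theta\min(\|\beta-\beta_\theta\|^2,1)\qquad\text{for all }\beta\in B.\tag{1}$$
Regularity corresponds to the uniqueness and curvature assumptions of Cheng and Yang (2024). The unrestricted optimal regime need not be linear.

Split the sample into a fixed number of folds of nearly equal size. For each observation, fit $\hat e$ and $\hat\mu_a$ on the other folds and form the score
$$\hat\Gamma=\hat\mu_1(X)-\hat\mu_0(X)+\frac{A\{Y-\hat\mu_1(X)\}}{\hat e(X)}-\frac{(1-A)\{Y-\hat\mu_0(X)\}}{1-\hat e(X)}.$$
Up to a term free of $\beta$, the AIPW value estimator is $\hat V_n(\beta)=n^{-1}\sum_i\hat\Gamma_i\,d(X_i;\beta)$. Let $\hat\beta$ be any maximizer over $B$. This is the cube-root estimator, in cross-fitted form.

## 3 Methods

Subsection 3.1 treats the population criterion, the limit distribution and the lower bound, in that order. Subsection 3.2 summarizes the procedure.

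### 3.1 Theorems

#### 3.1.1 Smoothness of the value function at the optimal regime

Let $H^s$ be the Sobolev space of functions $v$ on $\mathbb R^l$ whose Fourier transform satisfies $\int(1+\|\xi\|^2)^s|\mathcal Fv(\xi)|^2d\xi<\infty$.

**Assumption 3.** $f$ and $\tau f$ belong to $H^s$ for some $s>1/2$.

If $f$ and $\tau$ are continuously differentiable on $\mathbb R^l$, this holds with $s=1$. No smoothness is imposed on the propensity score or the outcome variance.

Fix an even, infinitely differentiable kernel $K$ supported in $[-1,1]$, with $\int K=1$ and $\int y^jK(y)dy=0$ for $1\le j\le J$, where $J\ge s+l/2$ is an integer. Put $\bar K(y)=\int_{-\infty}^yK$. For a bandwidth $h$, the smoothed criteria are
$$\tilde V_n(\beta)=\frac1n\sum_{i=1}^n\hat\Gamma_i\,\bar K(Z_i^\top\beta/h),\qquad V_{\theta,h}(\beta)=\mathbb E\{\tau_\theta(X)\bar K(Z^\top\beta/h)\}.$$
Derivatives in $\beta$ are taken in $\mathbb R^{l+1}$. The bias caused by smoothing is governed by $\nabla V_{\theta,h}(\beta_\theta)$.

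Let $k$ be a real number with $0<k\le l$ and $2s+k>3$. The main case is $k=l$, which is always allowed. Define
$$\gamma_k=s+\frac{k-1}2,\qquad \rho_{n,k}=n^{-\gamma_k/(2\gamma_k+1)}=n^{-1/2+1/(4s+2k)}.$$
Write $\mathcal H^k$ for $k$-dimensional Hausdorff measure. In $\mathbb R^{l+1}$, the $\mathcal H^{l+1}$-null sets are the Lebesgue null sets.

**Theorem 1.** Let $P$ satisfy Assumptions 1–3.

1. Lebesgue-almost every $\theta$ is trivial or regular.
2. There is a set $\mathcal E_k\subset\mathbb R^{l+1}$ with $\mathcal H^{k+1}(\mathcal E_k)=0$ such that every regular $\theta\notin\mathcal E_k$ satisfies $\|\nabla V_{\theta,h}(\beta_\theta)\|=o(h^{\gamma_k})$ as $h\to0$.

The usual bias bound, with $s$ bounded derivatives, is $O(h^s)$. For $k=l$, part 2 improves it by the factor $h^{(l-1)/2}$.

#### 3.1.2 Asymptotic distribution of the smoothed linear regime

Let $\tilde\beta$ be a stationary point of $\tilde V_n$ on $B$ that is nearest to $\hat\beta$. Let $\tilde\Pi$ be an $(l+1)\times l$ matrix whose columns are an orthonormal basis of the tangent space of $B$ at $\tilde\beta$. The sandwich estimator is
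$$\tilde\Sigma=(nh)^{-1}\,\tilde\Pi\tilde H^{-1}\tilde\Omega\tilde H^{-1}\tilde\Pi^\top,$$
where
$$\tilde H=-\frac1{nh^2}\sum_i\hat\Gamma_iK'\Big(\frac{Z_i^\top\tilde\beta}h\Big)\tilde\Pi^\top Z_iZ_i^\top\tilde\Pi,\qquad
\tilde\Omega=\frac1{nh}\sum_i\hat\Gamma_i^2K^2\Big(\frac{Z_i^\top\tilde\beta}h\Big)\tilde\Pi^\top Z_iZ_i^\top\tilde\Pi.$$

Nuisance errors matter through their averages over slabs around the optimal hyperplane. Define
$$\|g\|_\theta=\sup_{r>0}\frac1r\int|g(x)|\,I(|z^\top\beta_\theta|\le r)f(x)\,dx,$$
which is at most $C\|g\|_\infty$. In the next assumption, $\mu_a$ is the outcome regression under $P_\theta$.

**Assumption 4.** The fits satisfy $c\le\hat e\le1-c$ and $|\hat\mu_a|\le C$. There are nonrandom functions $\bar e,\bar\mu_0,\bar\mu_1$ with the same bounds, such that $\bar e=e$ or $(\bar\mu_0,\bar\mu_1)=(\mu_0,\mu_1)$. For each fold and $a=0,1$,
$$\|(\hat e-\bar e)^2\|_\theta+\|(\hat\mu_a-\bar\mu_a)^2\|_\theta=o_p(1),\qquad\|(\hat e-e)(\hat\mu_a-\mu_a)\|_\theta=o_p\{(nh)^{-1/2}\}.$$

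The uniform $o_p(n^{-1/3})$ rates used by Cheng and Yang (2024) imply these rate conditions. They also hold when one nuisance model is known or uniformly root-$n$ consistent and the other converges uniformly to a wrong limit. In a randomized trial one may simply take $\hat e=e$ and $\hat\mu_a=0$.

**Theorem 2.** Let Assumptions 1–4 hold and $h\asymp n^{-1/(2s+k)}$. The set $\mathcal E_k$ in Theorem 1 can be chosen, depending only on $P$, $K$, $s$ and $k$, so that the following hold under $P_\theta$ for every regular $\theta\notin\mathcal E_k$.

1. $\|\tilde\beta-\beta_\theta\|=O_p(\rho_{n,k})$ and $V_\theta(\beta_\theta)-V_\theta(\tilde\beta)=O_p(\rho_{n,k}^2)$.
2. For every $a\in\mathbb R^{l+1}$ that is not normal to $B$ at $\beta_\theta$,
$$\frac{a^\top(\tilde\beta-\beta_\theta)}{(a^\top\tilde\Sigma a)^{1/2}}\xrightarrow{D}\mathcal N(0,1),$$
and the denominator is of exact order $\rho_{n,k}$ in probability.

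In particular, with $k=l$, both conclusions hold for Lebesgue-almost every nontrivial $\theta$.

Part 2 covers every coefficient except a slope equal to $\pm1$, where the normalization makes the first-order variance zero. No undersmoothing is needed, because the bias in Theorem 1 is $o(h^{\gamma_k})$ and not merely $O(h^{\gamma_k})$.

Theorem 2 is pointwise. With any amount of undersmoothing, it becomes uniform in the nonlinear part of the treatment effect. Fix a ball $\Theta\subset\mathbb R^{l+1}$ and a compact set $B_0\subset B$ of vectors whose hyperplanes meet $\mathcal X$ and at which $a$ is not normal to $B$. Let $\Theta_P$ be the set of regular $\theta\in\Theta$ with $\beta_\theta\in B_0$. Let $\mathrm{CI}_n$ be the level $1-\alpha$ Wald interval for $a^\top\beta_\theta$.

**Theorem 3.** Let $\mathcal P$ be a class of laws with a common density $f$ that satisfy Assumptions 1–3 with common constants and a common bound on $\|\tau f\|_{H^s}$. Let Assumption 4 hold uniformly over $P\in\mathcal P$ and $\theta\in\Theta_P$. If $nh^{2s+l}\to0$ and $nh^3\to\infty$, then
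$$\sup_{P\in\mathcal P}\int_{\Theta_P}\big|P_\theta(a^\top\beta_\theta\in\mathrm{CI}_n)-(1-\alpha)\big|\,d\theta\to0.$$

Thus even when $P$ is chosen adversarially for each $n$, coverage can fail only on a set of $\theta$ of vanishing volume.

#### 3.1.3 Optimality of the rate

**Theorem 4.** Let $s>1/2$ and $k\in\{2,\dots,l\}$. Let $\check\beta_n$ be any sequence of estimators and let $\eta_n\downarrow0$. There is a law $P$ satisfying Assumptions 1–3, with $e=1/2$ and $f$ infinitely differentiable, and a set of regular $\theta$ of positive $\mathcal H^{k+1}$ measure, on which
$$\limsup_{n\to\infty}P_\theta\big(\|\check\beta_n-\beta_\theta\|>\eta_n\rho_{n,k}\big)=1.$$
If $s\ge1$, the outcome regressions can be taken continuously differentiable.

The law $P$ here does not change with $n$. Theorems 2 and 4 therefore match: the rate $\rho_{n,k}$ can be guaranteed outside an $\mathcal H^{k+1}$-null set, and no faster rate can.

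### 3.2 Algorithm

**Algorithm 1.** Wald intervals for the optimal linear regime.

- Step 1: Compute the cross-fitted scores and a maximizer $\hat\beta$ of $\hat V_n$.
- Step 2: Take $h$ proportional to $n^{-1/(2s+k)}$. Find the stationary point $\tilde\beta$ of $\tilde V_n$ nearest to $\hat\beta$.
- Step 3: Report $\tilde\beta_j\pm\Phi^{-1}(1-\alpha/2)\tilde\Sigma_{jj}^{1/2}$, where $\Phi$ is the standard normal distribution function.

The discontinuous criterion is maximized once, and no resampling is used. With probability tending to one, $\tilde V_n$ is strictly concave in local coordinates on a neighborhood containing both $\hat\beta$ and $\tilde\beta$.

Taking $k<l$ protects against special structure. A hypothesis that one coefficient is zero typically describes an $l$-dimensional surface of values of $\theta$, which a Lebesgue null set could contain. With $k=l-1$, when this choice is allowed, $\mathcal E_k$ is negligible even within that surface. Similarly, suppose only $k$ covariates matter and the others are independent noise. The relevant $\theta$ then fill a subspace of dimension $k+1$, and $\mathcal E_k$ is negligible in that subspace.

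## 4 Examples

**One derivative.** Let $f$ and $\tau$ be continuously differentiable on $\mathbb R^l$, as in Cheng and Yang (2024). Theorem 2 with $s=1$ and $k=l$ gives the following orders for almost every nontrivial $\theta$.

| Estimator | Coefficient error | Regret | Derivatives needed for this rate by the classical bound |
|---|---|---|---|
| $\hat\beta$, any $l$ | $n^{-1/3}$ | $n^{-2/3}$ | 1 |
| $\tilde\beta$, $l=2$ | $n^{-3/8}$ | $n^{-3/4}$ | 1.5 |
| $\tilde\beta$, $l=3$ | $n^{-2/5}$ | $n^{-4/5}$ | 2 |
| $\tilde\beta$, $l=9$ | $n^{-5/11}$ | $n^{-10/11}$ | 5 |

**The threshold $1/2$ cannot be lowered.** Let $f$ be smooth with $0\in\mathcal X$. Let $\tau(x)=2$ for $x_1>0$ and $\tau(x)=-1$ otherwise. Then $\tau f\in H^s$ for every $s<1/2$. All small $\theta$ are regular and have the same optimal regime, $I(x_1>0)$. The derivative of $V_{\theta,h}$ in the intercept at this regime tends to
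$$\int_{x_1=0}(1/2+z^\top\theta)f\,d\sigma>0,$$
where $\sigma$ is surface measure. So part 2 of Theorem 1 fails on an open set of $\theta$. A jump can hold the optimum on a single exceptional hyperplane.

## 5 Discussion

Under the smoothness assumed in cube-root theory, the cube root is not the typical difficulty of learning an optimal linear regime. For almost every distribution the coefficients admit normal inference at a faster rate, and that rate improves with the number of continuous covariates.

The results have limits. First, they are asymptotic with $l$ fixed, and we report no simulations. The kernel order and the constants grow with $l$, so the choice of bandwidth in finite samples needs study. Second, the exceptional set cannot be removed, as Theorem 4 with $k<l$ shows. Third, Assumption 3 excludes densities that jump at the edge of their support, and we have not treated discrete covariates.

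Finally, the proof uses the freedom of a linear boundary to tilt. It does not apply to decision lists with axis-parallel splits. Extending it to lists with oblique splits and to multi-stage linear regimes is a natural next step.

---

# Supplementary Material

Section A proves Theorem 1, Section B proves Theorems 2 and 3, and Section C proves Theorem 4. We write $\gamma=\gamma_k$, and note that $\gamma>1$.

## A Proof of Theorem 1

Let $w=(\tau f,zf)$, a function with $l+2$ compactly supported components in $H^s$. Put
$$T(\beta)=\int w(x)\,d(x;\beta)\,dx,\qquad T_h(\beta)=\int w(x)\bar K(z^\top\beta/h)\,dx.$$
Then $V_\theta=\mathbb EY(0)+(1,\theta^\top)T$ and $V_{\theta,h}=(1,\theta^\top)T_h$. The functions $T$ and $T_h$ do not depend on $\theta$. On $B$, the function $T$ is continuous, and it is constant for large $u$ and for large $-u$. Its range is therefore compact.

Say that $h$ has *level* $i\ge0$ if $2^{-i-1}\le h\le2^{-i}$, and define
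$$D_i(\beta)=\sup_{h\text{ of level }i}\big\{\|\nabla(T_h-T_{h/2})(\beta)\|+h\|\nabla^2(T_h-T_{h/2})(\beta)\|\big\}.$$
Let $B(\beta,r)$ be the set of points of $B$ within distance $r$ of $\beta$. For each $j\ge0$, fix a maximal $2^{-j}$-separated set $N_j\subset B$. For $q\in N_j$, put
$$b_{j,q}=\sum_{i\ge j}\ \sup_{B(q,2^{1-j})}D_i.$$
For $\beta\in B$, put $b_j(\beta)=b_{j,q}$, where $q$ is a nearest point of $N_j$. Note that $B(\beta,2^{-j})\subset B(q,2^{1-j})$.

**Lemma 1.** We have
$$\sum_{j\ge0}2^{j(2s-1)}\sum_{q\in N_j}b_{j,q}^2\le C\|w\|_{H^s}^2.\tag{2}$$

*Proof.* Let $\mathcal L$ be the class of smooth compactly supported functions on $\mathbb R$ whose moments of orders $0,\dots,J-1$ vanish. Integration by parts shows that $\mathcal L$ contains $L_0(y)=\bar K(y)-\bar K(2y)$ and is closed under $L\mapsto L'$ and $L\mapsto yL'$. For $L\in\mathcal L$ and compactly supported $v\in H^s$, define
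$$U_{v,L}(r,\beta)=\int v(x)L(rz^\top\beta)\,dx.$$

The Fourier transform of $u\mapsto U_{v,L}(r,(u,\omega))$ at frequency $\lambda$ is $r^{-1}\mathcal FL(\lambda/r)\,\mathcal Fv(-\lambda\omega)$. Plancherel's theorem and polar coordinates give
$$\int_B|U_{v,L}(r,\beta)|^2d\beta=Cr^{-2}\int_{\mathbb R^l}|\mathcal FL(\|\xi\|/r)|^2\,|\mathcal Fv(\xi)|^2\,\|\xi\|^{1-l}d\xi.$$
The factor $\|\xi\|^{1-l}$ is the source of the gain. Since $|\mathcal FL(y)|\le C\min(y^J,1)$ and $J\ge s+l/2$, we have $|\mathcal FL(y)|^2y^{-(2s+l-1)}\le C\min(y,1/y)$ for $y>0$. Hence, for $2^i\le r\le2^{i+1}$,
$$\int_B|U_{v,L}(r,\beta)|^2d\beta\le C2^{-i(2s+l+1)}c_i(v),\tag{3}$$
where
$$c_i(v)=\int\min\Big(\frac{\|\xi\|}{2^i},\frac{2^i}{\|\xi\|}\Big)\|\xi\|^{2s}|\mathcal Fv(\xi)|^2d\xi,\qquad\sum_ic_i(v)\le C\|v\|_{H^s}^2.$$

Now $T_h-T_{h/2}=U_{w,L_0}(1/h,\cdot)$, and
$$r^{-1}\partial_{\beta_m}U_{v,L}=U_{z_mv,L'},\qquad r\,\partial_rU_{v,L}=U_{v,yL'}.$$
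Multiplication by $z_m$ is bounded on $H^s$ functions with a fixed compact support. So all scaled derivatives of $T_h-T_{h/2}$ are again of the form $U_{v,L}$. The Sobolev embedding in the variables $(2^{-i}r,2^i\beta)$ gives
$$D_i(\beta)^2\le C2^{i(l+2)}\sum_{(v,L)}\int_{2^i}^{2^{i+1}}\int_{B(\beta,2^{-i})}|U_{v,L}(r,\beta')|^2\,d\beta'\,\frac{dr}r.$$
The sum runs over a fixed finite set of pairs, and each $v$ is a monomial times a component of $w$. The constant is uniform because the unit neighborhoods in the cylinders $2^iB$ have uniformly smooth charts.

The balls $B(q,3\cdot2^{-j})$, $q\in N_j$, have bounded overlap. By (3), for $i\ge j$,
$$\sum_{q\in N_j}\ \sup_{B(q,2^{1-j})}D_i^2\le C2^{-i(2s-1)}c_i,\qquad\text{where }\sum_ic_i\le C\|w\|_{H^s}^2.$$
Minkowski's inequality then gives
$$2^{j(s-1/2)}\Big(\sum_qb_{j,q}^2\Big)^{1/2}\le C\sum_{i\ge j}2^{-(i-j)(s-1/2)}c_i^{1/2}.$$
Since $s>1/2$, Young's convolution inequality yields (2). ∎

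We record three consequences. By (2), $\sup_BD_i\le C2^{-i(s-1/2)}$, which is summable. Also $T_h\to T$ pointwise, and $T_h(\lambda\beta)=T_{h/\lambda}(\beta)$. Telescoping therefore shows that $T$ is continuously differentiable on the open cone $\{\lambda\beta:\lambda>0,\beta\in B\}$, that $\nabla T_h\to\nabla T$, and that $\nabla T$ is bounded on $B$.

Let $h$ have level $j$, let $\beta'\in B(\beta,2^{-j})$, and let $0\le j_0\le j$. Telescoping toward smaller and toward larger bandwidths gives
$$\|\nabla T_h(\beta')-\nabla T(\beta')\|\le b_j(\beta),\tag{4}$$
$$\|\nabla^2T_h(\beta')-\nabla^2T_{2^{j-j_0}h}(\beta')\|\le\sum_{j_0\le i<j}2^{i+1}b_i(\beta).\tag{5}$$
Take $j_0=0$, integrate along the geodesic from $\beta$ to $\beta'$, and use (4) at both ends. This gives
$$\|\nabla T(\beta')-\nabla T(\beta)\|\le2b_j(\beta)+C2^{-j}\Big\{1+\sum_{i<j}2^ib_i(\beta)\Big\}.\tag{6}$$

Let $\mathcal H^k_\infty(E)$ be the infimum of $\sum(\operatorname{diam}E_i)^k$ over countable covers of $E$. It is zero exactly when $\mathcal H^k(E)=0$. For $E\subset B$, write $\operatorname{gr}E=\{(\beta,\nabla T(\beta)):\beta\in E\}$. The second part of the next lemma is a quantitative Luzin property. Properties of this kind for Sobolev maps are due to Alberti (2012) and Ferone et al. (2019); we give a direct proof.

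**Lemma 2.** (a) For $\lambda>0$ and $j_0\ge0$,
$$\mathcal H^k_\infty\Big\{\beta:\sup_{j\ge j_0}2^{j\gamma}b_j(\beta)>\lambda\Big\}\le\frac C{\lambda^2}\sum_{j\ge j_0}2^{j(2s-1)}\sum_qb_{j,q}^2.$$

(b) For each $\eta>0$ there is $\delta>0$ such that $\mathcal H^k_\infty(E)\le\delta$ implies $\mathcal H^k_\infty(\operatorname{gr}E)\le\eta$. The choice of $\delta$ is uniform over bounded sets of $w$ in $H^s$ with a common compact support.

*Proof.* (a) The set is covered by the balls $B(q,2^{-j})$ with $j\ge j_0$ and $b_{j,q}>\lambda2^{-j\gamma}$. Each such ball satisfies $2^{-jk}\le\lambda^{-2}2^{j(2s-1)}b_{j,q}^2$.

(b) Choose $p$ with $\max(0,3-2s)<p<\min(k,2)$. This is possible because $s>1/2$ and $2s+k>3$. Put $\epsilon=(p+2s-3)/2>0$ and $x_j(\beta)=2^{j(1+\epsilon)}b_j(\beta)$. Fix $N\ge1$.

On the set $\{\sup_jx_j\le N\}$, inequality (6) and the boundedness of $\nabla T$ show that $\nabla T$ is $CN$-Lipschitz. The graph over this part of $E$ has content at most $(CN)^k\delta$.

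For any other $\beta$, let $j$ be the first index with $x_j(\beta)>N$, and let $q\in N_j$ be the point defining $b_j(\beta)$. By (6), the point $(\beta,\nabla T(\beta))$ lies within
$$r_{j,q}=C2^{-j}x_j(\beta)=C2^{j\epsilon}b_{j,q}$$
of $(q,\nabla T(q))$. Since $b_{j,q}>N2^{-j(1+\epsilon)}$ and $p<2$,
$$r_{j,q}^p\le CN^{p-2}2^{j(2-p+2\epsilon)}b_{j,q}^2=CN^{p-2}2^{j(2s-1)}b_{j,q}^2.$$
By (2), the sum of $r_{j,q}^p$ over all pairs that arise is at most $CN^{p-2}$. For large $N$ all these radii are below one, so the sum of $r_{j,q}^k$ obeys the same bound. Thus $\mathcal H_\infty^k(\operatorname{gr}E)\le(CN)^k\delta+CN^{p-2}$. Choose $N$ first and then $\delta$. ∎

Let $M(\beta)=\mathbb E\{Z\,d(X;\beta)\}$ denote the last $l+1$ components of $T$, so that $V_\theta=V_0+\theta^\top M$. Let $Q=\nabla M$. Let $B^\circ$ be the set of $\beta\in B$ whose hyperplane meets $\mathcal X$.

**Lemma 3.** For $\beta\in B^\circ$, the matrix $Q(\beta)$ is positive semidefinite with null space $\mathbb R\beta$. For each compact $B_0\subset B^\circ$,
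$$\|M(\beta')-M(\beta)\|\ge c\min(\|\beta'-\beta\|,1)\qquad(\beta\in B_0,\ \beta'\in B).$$

*Proof.* $Q$ is a limit of the symmetric matrices $\int zz^\top h^{-1}K(z^\top\beta/h)f\,dx$. Also $Q\beta=0$, because $M$ is scale invariant.

Choose a smooth function $f_0$ with $0\le f_0\le f$ that is positive at some point of the hyperplane. Define $M_0$ and $Q_0$ from $f_0$ in the same way. Since $z^\top(\beta'-\beta)\{d(x;\beta')-d(x;\beta)\}\ge0$, the map $M-M_0$ is monotone. Hence
$$Q(\beta)\succeq Q_0(\beta)=\int_{z^\top\beta=0}zz^\top f_0\,d\sigma,$$
and the right side has null space $\mathbb R\beta$.

The vector $\beta$ is not tangent to $B$ at $\beta$. So $Q(\beta)$ is injective on the tangent space, which gives the inequality for $\beta'$ near $\beta$, uniformly on $B_0$. For every $\beta'\ne\beta$,
$$\beta^\top\{M(\beta)-M(\beta')\}=\mathbb E\{|Z^\top\beta|\,|d(X;\beta)-d(X;\beta')|\}>0.$$
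Continuity, compactness and the constancy of $M$ for large $\pm u$ give the inequality for the remaining $\beta'$. ∎

The next lemma is a quantitative form of the familiar fact that a generic linear tilt produces quadratic growth (see Drusvyatskiy and Lewis, 2011). Its proof is a standard contact-set argument.

**Lemma 4.** Let $S_\delta$ be the set of $\theta$ for which some $\beta\in B$ satisfies
$$V_\theta(\beta)-V_\theta(\beta')\ge\tfrac\delta2\|M(\beta')-M(\beta)\|^2\qquad\text{for all }\beta'\in B.$$
For each ball $\Theta$, the Lebesgue measure of $\Theta\setminus S_\delta$ is at most $C\delta$, where $C$ depends only on $\Theta$ and $\mathcal X$.

*Proof.* The set $S_\delta$ is closed, because the range of $T$ is compact. For $y\in\mathbb R^{l+1}$, choose a maximizer $\beta^y$ of $V_y+\frac\delta2\|M\|^2$, and put $\theta(y)=y+\delta M(\beta^y)$. Expanding the square shows that $\theta(y)\in S_\delta$, with $\beta=\beta^y$.

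Adding the optimality inequalities at $y$ and $y'$ gives $(y-y')^\top\{M(\beta^y)-M(\beta^{y'})\}\ge0$. Hence $\|\theta(y)-\theta(y')\|\ge\|y-y'\|$. Also $\|\theta(y)-y\|\le C\delta$. So the ball obtained by reducing the radius of $\Theta$ by $C\delta$ is a 1-Lipschitz image of a subset of $\Theta\cap S_\delta$. Such maps do not increase volume. ∎

**Proof of part 1.** By Lemma 4, almost every $\theta$ lies in some $S_\delta$. If the corresponding maximizer is outside $B^\circ$, its regime is constant on the connected set $\mathcal X$, and $\theta$ is trivial. Otherwise Lemma 3 gives (1).

**Proof of part 2.** Let
$$E_k=\{\beta\in B:2^{j\gamma}b_j(\beta)\not\to0\},\qquad\mathcal E_k=\{\theta\text{ regular}:\beta_\theta\in E_k\}.$$
Letting $j_0\to\infty$ in Lemma 2(a), for each $\lambda=1,\frac12,\frac13,\dots$, shows that $\mathcal H^k(E_k)=0$. By Lemma 2(b), $\mathcal H^k(\operatorname{gr}E_k)=0$. Hence $\mathcal H^{k+1}(\mathbb R\times\operatorname{gr}E_k)=0$.

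If $\theta$ is regular, then by scale invariance $\beta=\beta_\theta$ maximizes $V_\theta$ on an open cone. Therefore
$$\nabla V_\theta(\beta)=\nabla V_0(\beta)+Q(\beta)\theta=0.$$
By Lemma 3, for some real $\lambda$,
$$\theta=\lambda\beta-\{Q(\beta)+\beta\beta^\top\}^{-1}\nabla V_0(\beta).\tag{7}$$
The right side is a locally Lipschitz function of $(\lambda,\beta,\nabla T(\beta))$ wherever the inverse exists. It follows that $\mathcal H^{k+1}(\mathcal E_k)=0$. For regular $\theta\notin\mathcal E_k$, (4) and $\nabla V_\theta(\beta_\theta)=0$ give $\nabla V_{\theta,h}(\beta_\theta)=o(h^\gamma)$. ∎

## B Proofs of Theorems 2 and 3

Write $\beta_*=\beta_\theta$, $V=V_\theta$, $V_h=V_{\theta,h}$ and $\varrho=(nh)^{-1/2}$. Both theorems follow from one proposition, in which $P$ and $\theta$ may change with $n$.

**Proposition 1.** Let Assumptions 1–4 hold along the sequence, with a fixed $f$ and fixed constants. Let $\theta$ be bounded, and let $\beta_*$ stay in a compact set $B_0\subset B^\circ$. Suppose that $h\to0$, $nh^3\to\infty$, and, for a fixed $\lambda$,
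$$c_\theta\ge1/\lambda,\qquad\sup_j2^{j\gamma}b_j(\beta_*)\le\lambda,\qquad\nabla V_h(\beta_*)=o(\varrho).\tag{8}$$
Then the conclusions of Theorem 2 hold with $\varrho$ in place of $\rho_{n,k}$, for every $a$ that is nowhere normal to $B$ on $B_0$.

*Proof.* The bandwidth conditions give $\varrho\ll n^{-1/3}\ll h$. Let $\Gamma$ be the score formed from $\bar e$ and $\bar\mu_a$. Conditionally on the data used to fit the nuisances for a given fold,
$$\mathbb E(\hat\Gamma\mid X)-\tau_\theta=(\hat e-e)\Big\{\frac{\hat\mu_1-\mu_1}{\hat e}+\frac{\hat\mu_0-\mu_0}{1-\hat e}\Big\}.$$
The same identity gives $\mathbb E(\Gamma\mid X)=\tau_\theta$. By Assumption 4,
$$\|\mathbb E(\hat\Gamma-\Gamma\mid X)\|_\theta=o_p(\varrho),\qquad\|\mathbb E\{(\hat\Gamma-\Gamma)^2\mid X\}\|_\theta=o_p(1).\tag{9}$$
Below, terms involving $\hat\Gamma$ are bounded fold by fold under this conditioning. We also use that $Z^\top\beta$ has a density bounded uniformly in $\beta\in B$.

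*Step 1: the initial estimator.* If $\|\beta-\beta_*\|\le r$, then $|d(X;\beta)-d(X;\beta_*)|\le I(|Z^\top\beta_*|\le Cr)$. The functions $\hat\Gamma\{d(X;\beta)-d(X;\beta_*)\}$ with $\|\beta-\beta_*\|\le r$ therefore form a VC class whose envelope has second moment at most $C\min(r,1)$.

For a VC class, the expected supremum of the centered sample mean is at most $Cn^{-1/2}$ times the $L_2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). Here the bound is $C\{\min(r,1)/n\}^{1/2}$.

Put $\Delta=\min(\|\beta-\beta_*\|,1)$. By (1) and (9), the conditional means are at most $-\Delta^2/\lambda+o_p(n^{-1/3})\Delta$, uniformly in $\beta$. Outside an event of vanishing probability, Markov's inequality thus bounds the chance that $\hat\beta$ lies in the shell $2^in^{-1/3}<\Delta\le2^{i+1}n^{-1/3}$ by $C2^{-3i/2}$. Summing gives
$$\|\hat\beta-\beta_*\|=O_p(n^{-1/3})=o_p(h).$$

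*Step 2: the population Hessian.* Let $h$ have level $j$. By (5) and (8), on $B(\beta_*,h)$ the matrix $\nabla^2V_h$ differs by at most $C2^{-j_0(\gamma-1)}$ from the Hessian at a bandwidth of level $j_0$. The latter is bounded and Lipschitz, with constants depending only on $j_0$. Since $\gamma>1$ and $j_0$ is arbitrary, $\nabla^2V_h$ is bounded on $B(\beta_*,h)$ and its oscillation there tends to zero. Also $\nabla V_h=O(h)$ on this ball.

Let $\Pi$ be an orthonormal tangent basis at $\beta_*$. Use the local coordinate $t=\Pi^\top(\beta-\beta_*)$, whose inverse is $\beta(t)=\beta_*+\Pi t+O(\|t\|^2)$. Put $H=-\Pi^\top\nabla^2V_h(\beta_*)\Pi$. The Hessian of $t\mapsto V_h\{\beta(t)\}$ is then $-H+o(1)$, uniformly for $\|t\|\le h/2$.

By (4), $\nabla V_h-\nabla V=O(h^\gamma)=o(h)$ on $B(\beta_*,h)$. So for $\|t\|=h/2$,
$$-\tfrac12t^\top Ht=V\{\beta(t)\}-V(\beta_*)+o(h^2)\le-\|t\|^2/\lambda+o(h^2).$$
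Hence $cI\preceq H\preceq CI$ for large $n$.

*Step 3: the sample Hessian.* For $m\ge1$, each fold's centered contribution to $\nabla^m\tilde V_n(\beta)$ has conditional second moment at most $Cn^{-1}h^{1-2m}$. The Sobolev embedding at scale $h$ turns these bounds into a bound $O_p(\varrho h^{1-m})$ on the supremum over $B(\beta_*,h)$.

On this ball, the kernel terms vanish unless $|Z^\top\beta_*|\le Ch$. By (9), the conditional means therefore differ from $\nabla^mV_h$ by $o_p(\varrho h^{1-m})$. Take $m=1,2$ and recall that $\varrho/h\to0$. It follows that $\nabla^2\tilde V_n=\nabla^2V_h(\beta_*)+o_p(1)$ on the ball. It also follows that the Hessian of $t\mapsto\tilde V_n\{\beta(t)\}$ is $-H+o_p(1)$, uniformly for $\|t\|\le h/2$.

*Step 4: the gradient.* Let $\psi=h^{-1}\Gamma K(Z^\top\beta_*/h)\Pi^\top Z$. By (8), $\mathbb E\psi=o(\varrho)$. By (9), replacing $\hat\Gamma$ with $\Gamma$ changes the gradient by terms with conditional mean $o_p(\varrho)$ and conditional variance $o_p(\varrho^2)$. Therefore
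$$\Pi^\top\nabla\tilde V_n(\beta_*)=\frac1n\sum_i(\psi_i-\mathbb E\psi)+o_p(\varrho).$$

The matrix $\Omega=h\operatorname{var}(\psi)$ is bounded. It is also bounded below by $cI$. Indeed, $\operatorname{var}(\Gamma\mid X)\ge c$, and $f\ge c$ on a ball of fixed radius centered on the hyperplane. For a unit tangent vector $v$, the function $v^\top z$ does not vanish identically on the hyperplane. Compactness makes the resulting bound uniform in $v$ and $\beta_*$.

The summands of $(h/n)^{1/2}\sum_i(\psi_i-\mathbb E\psi)$ are bounded by $C\varrho\to0$. After multiplication by $\Omega^{-1/2}$, the sum is asymptotically standard normal by Lindeberg's theorem.

*Step 5: conclusion.* With probability tending to one, $\tilde V_n\{\beta(t)\}$ is strongly concave on $\|t\|\le h/2$. Its gradient at zero is $O_p(\varrho)=o_p(h)$. So it has exactly one stationary point in this ball, and that point satisfies
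$$\tilde t=H^{-1}\frac1n\sum_i(\psi_i-\mathbb E\psi)+o_p(\varrho).$$
By Step 1, $\beta(\tilde t)$ is the stationary point nearest to $\hat\beta$. Hence $\tilde\beta-\beta_*=\Pi\tilde t+O_p(\varrho^2)$. By (6) and (8), $\|\nabla V(\beta)\|\le C\|\beta-\beta_*\|$ on $B$, so the regret is $O_p(\varrho^2)$.

The matrix $\tilde\Sigma$ does not depend on the choice of tangent basis, so we may take $\tilde\Pi=\Pi+o_p(1)$. Step 3 gives $\tilde H=H+o_p(1)$. In $\tilde\Omega$, replacing $\tilde\beta$ with $\beta_*$ costs at most
$$C\,\frac{\|\tilde\beta-\beta_*\|}h\cdot\frac1{nh}\sum_iI(|Z_i^\top\beta_*|\le Ch)=o_p(1).$$
Replacing $\hat\Gamma$ with $\Gamma$ costs $o_p(1)$, by (9) and the Cauchy–Schwarz inequality. The remaining average has mean $\Omega+o(1)$ and variance $O(\varrho^2)$. Thus $\tilde\Omega=\Omega+o_p(1)$. Since $\|\Pi^\top a\|\ge c$, Slutsky's theorem completes the proof. ∎

**Proof of Theorem 2.** Take $B_0=\{\beta_\theta\}$. Since $\theta\notin\mathcal E_k$, the sequence $2^{j\gamma}b_j(\beta_\theta)$ is bounded. The bandwidth satisfies $nh^3\to\infty$ and $h^\gamma\asymp\varrho\asymp\rho_{n,k}$. Theorem 1 gives the last condition in (8), and Proposition 1 applies. ∎

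**Proof of Theorem 3.** Take $k=l$ and fix $\eta>0$. By Lemmas 3 and 4, for large $\lambda$ we may take $c_\theta\ge1/\lambda$ for all $\theta\in\Theta_P$ outside a set of volume $\eta$.

By Lemmas 1 and 2, for large $\lambda$ the graph over $\{\beta:\sup_j2^{j\gamma}b_j(\beta)>\lambda\}$ has arbitrarily small $\mathcal H^l_\infty$ content. For $\theta\in\Theta_P$, the scalar in (7) is bounded. The map (7) is Lipschitz on the relevant set, because $Q$ depends only on $f$ and $B_0$ is compact. So the second condition in (8) also holds outside a set of volume $\eta$. The same $\lambda$ works for every $P\in\mathcal P$.

For the remaining $\theta$, (4) gives $\|\nabla V_h(\beta_*)\|\le C\lambda h^\gamma=o(\varrho)$, because $nh^{2s+l}\to0$. Proposition 1 applies along every sequence of such pairs $(P,\theta)$, so their coverage error tends to zero uniformly. The limit superior in Theorem 3 is therefore at most $2\eta$. ∎

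## C Proof of Theorem 4

We first take $k=l$. We perturb the treatment effect by bumps with random signs, on a rapidly decreasing sequence of scales. Superposing scales to obtain a single difficult law is a standard device (see Antos et al., 2000).

*Step 1: construction.* Let $f$ be a product of smooth even densities that are positive exactly on $(-1,1)$. Let $e=1/2$. Let $Y\in\{-1,1\}$ have conditional mean $A\tau(X)$, where
$$\tau(x)=\frac{x_1}4+\sum_{m\ge1}g_m(x),\qquad g_m(x)=\alpha_mh_m^s\sum_{\nu\in\mathbb Z^l,\ \|\nu\|_\infty\le1/h_m}\varepsilon_{m\nu}\,\phi(x/h_m-\nu).$$
Here $\phi\ge0$ is smooth, compactly supported, and at least one on $[-1,1]^l$. The $\varepsilon_{m\nu}$ are independent uniform signs. We set $\alpha_m=\alpha_02^{-m}$ and $h_m=n_m^{-1/(2s+l)}$, so that $\rho_{n_m,l}=h_m^\gamma$. The small constant $\alpha_0$ and the sample sizes $n_m$ are chosen below.

For each integer $r\ge0$, the derivatives of $g_m$ up to order $r$ are bounded by $C\alpha_mh_m^{s-r}$. Interpolation gives $\|g_mf\|_{H^s}\le C\alpha_m$. For small $\alpha_0$ we have $|\tau|\le1/2$ on $\mathcal X$. So Assumptions 1–3 hold for every choice of signs, and $\tau$ is continuously differentiable if $s\ge1$.

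*Step 2: the value function.* With no bumps and $\theta=0$, the value is $\frac14\beta^{0\top}M(\beta)$, where $\beta^0=(0,1,0,\dots,0)^\top$. This function is smooth and has the unique maximizer $\beta^0$. Its gradient is $\frac14Q(\beta)(\beta^0-\beta)$. By Lemma 3, its Hessian at $\beta^0$ is negative definite on the tangent space.

Use local coordinates $t$ in a small closed ball $\mathcal U$ around $\beta^0$, with $t_1$ the intercept. Any perturbation of the value that is small enough, uniformly on $B$ and in $C^2(\mathcal U)$, preserves the following property:

(R) The Hessian on $\mathcal U$ lies between $-CI$ and $-cI$, the maximizer is interior to $\mathcal U$, and (1) holds.

Let $W_m(\beta)=\int g_m(x)f(x)d(x;\beta)dx$. Then $\sup_B|W_m|\le C\alpha_m$. A $t$-derivative of order $r\ge1$ of a single bump's contribution is an integral over the hyperplane of derivatives of order at most $r-1$. It is thus bounded by $C\alpha_mh_m^{s+l-r}$. At each $t$, at most $Ch_m^{1-l}$ bumps meet the hyperplane. The squares of their contributions therefore sum to at most $C\alpha_m^2h_m^{2(\gamma+1-r)}$.

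Put $\ell_m=\log(1/h_m)$ and consider the event
$$\mathcal G_m=\Big\{\sup_{\mathcal U}\|\nabla_tW_m\|\le\alpha_mh_m^\gamma\ell_m,\quad\sup_{\mathcal U}\|\nabla_t^2W_m\|\le\alpha_mh_m^{\gamma-1}\ell_m\Big\}.$$
Apply Hoeffding's inequality on a grid of size polynomial in $1/h_m$, and use the deterministic derivative bounds between grid points. This shows that $\Pr(\mathcal G_m)\to1$ as $n_m\to\infty$.

Choose $n_m$ to increase so fast that $\Pr(\mathcal G_m^c)\le4^{-m}$, $\ell_m\ge1$, and
$$h_m^{\gamma-1}\ell_m^2+h_m^{1/2}+\eta_{n_m}\le4^{-m}\alpha_m,\qquad\sum_{i>m}h_i^\gamma\ell_i\le h_m^{2\gamma}.\tag{10}$$
Then $\mathcal G=\bigcap_m\mathcal G_m$ has probability at least $2/3$. On $\mathcal G_m$ we have $\|W_m\|_{C^2(\mathcal U)}\le C\alpha_m$. So $\alpha_0$ and a ball $\Theta$ around zero can be fixed in advance, small enough that (R) holds on $\mathcal G$ for every $\theta\in\Theta$. It then also holds on $\bigcap_{i<m}\mathcal G_i$ when only $g_1,\dots,g_{m-1}$ are included.

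*Step 3: an accurate estimator would reveal a sum of signs.* Fix $\theta\in\Theta$ and $m$, and write $n=n_m$ and $h=h_m$. Let $F$ be the value function that includes only $g_1,\dots,g_{m-1}$. Let $t'$ be its maximizer, and let $t_\theta$ be the maximizer of the full value function.

On $\mathcal G$, strong concavity and (10) give $\|t_\theta-t'\|\le Ch^\gamma\ell_m$. The first-order condition at $t_\theta$ then gives
$$\nabla_tW_m(t')=-\nabla_tF(t_\theta)+O(h^{2\gamma-1}\ell_m^2).$$
Let $\check t\in\mathcal U$ be such that $\beta(\check t)$ is nearest to $\check\beta_n$. Since $\nabla_tF$ is $C$-Lipschitz, the event $\mathcal G\cap\{\|\check\beta_n-\beta_\theta\|\le\eta_nh^\gamma\}$ implies
$$|\partial_1W_m(t')+\partial_1F(\check t)|\le C4^{-m}\alpha_mh^\gamma.\tag{11}$$
The quantity $\partial_1F(\check t)$ depends only on $\theta$, the data, and the signs at scales before $m$.

We can write $\partial_1W_m(t')=\sum_\nu\varepsilon_{m\nu}d_\nu$, where
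$$d_\nu=\alpha_mh^s\int_{z^\top\beta(t')=0}\phi(x/h-\nu)f(x)\,d\sigma.$$
Choose at least $ch^{1-l}$ points of this hyperplane in $[-\frac12,\frac12]^l$ that are $Ch$ apart, and take the nearest lattice point $h\nu$ to each. This gives a set $\mathcal I$ of at least $ch^{1-l}$ indices whose bumps have disjoint supports and satisfy
$$d_\nu\ge d_*:=c\alpha_mh^{s+l-1}.$$
The set $\mathcal I$ depends only on $\theta$ and the signs at earlier scales.

*Step 4: the data do not reveal this sum.* Fix earlier signs in $\bigcap_{i<m}\mathcal G_i$, and let all other signs keep their original product distribution. Condition on the data and on all signs except $\varepsilon_{m\nu}$, $\nu\in\mathcal I$. For fixed $\theta$, a sample from $P_\theta$ is equivalent to a sample from $P$. The remaining signs are conditionally independent, because their bumps have disjoint supports.

The posterior log odds $\Lambda_\nu$ of $\varepsilon_{m\nu}$ is a sum of $n$ log likelihood ratios. Given all signs, these terms are independent. Each is at most $C\alpha_mh^s$ in absolute value and is nonzero with probability at most $Ch^l$. Its mean is, up to sign, a Kullback–Leibler divergence, bounded by $C\alpha_m^2h^{2s+l}$. Since $nh^{2s+l}=1$, we get $\mathbb E\Lambda_\nu^2\le C\alpha_m^2$.

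By Markov's inequality, with probability at least $1-C\alpha_m^2$, at least half of the indices in $\mathcal I$ have $|\Lambda_\nu|\le1$. For those indices, each sign has posterior probability at least $1/4$.

We now use the Kolmogorov–Rogozin inequality (Rogozin, 1961). If $N$ of the terms in a sum of independent variables each put mass at most $3/4$ on every interval of length $d_*$, then the sum puts mass at most $CN^{-1/2}$ on every such interval. Covering the interval in (11) by intervals of length $d_*$, we find that (11) has probability at most
$$C\alpha_m^2+C\Big(1+\frac{4^{-m}\alpha_mh^\gamma}{d_*}\Big)h^{(l-1)/2}\le C4^{-m}.$$
The last step uses $\gamma=s+(l-1)/2$, $l\ge2$ and (10).

Summing over $m$ and integrating over $\Theta$,
$$\mathbb E_\varepsilon\Big[I(\mathcal G)\int_\Theta\sum_mP_\theta\big(\|\check\beta_{n_m}-\beta_\theta\|\le\eta_{n_m}\rho_{n_m,l}\big)\,d\theta\Big]<\infty.$$
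Hence there is one sign sequence in $\mathcal G$ for which the summands tend to zero for almost every $\theta\in\Theta$. This proves the theorem for $k=l$. The proof is unchanged if the estimator also uses independent randomness.

*Step 5: the case $k<l$.* Carry out the construction with $k$ covariates $X'$. Append $l-k$ independent covariates $X''$ with the same even marginal density, and take $\theta=(\theta',0)$ with $\theta'\in\Theta\subset\mathbb R^{k+1}$. Assumptions 1–3 still hold.

Given $X''$, the regime $(u,\omega',\omega'')$ acts as the regime $(u+\omega''^\top X'',\omega')$ in $X'$. Its regret is thus an average of regrets in the $k$-covariate problem, and the unique optimum is $(\beta_{\theta'},0)$. Near this point, (1) in the smaller problem bounds the regret below by a constant times
$$\|(u,\omega')-\beta_{\theta'}\|^2+\operatorname{var}(\omega''^\top X'').$$
Away from this point, the regret is bounded below by continuity and compactness. So $\theta$ is regular.

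The appended covariates only supply independent randomness. Step 4 therefore applies for almost every $\theta'\in\Theta$, and the corresponding vectors $\theta$ form a set of positive $\mathcal H^{k+1}$ measure. ∎
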